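# Sobolev Regularized MMD Gradient Flow on $\mathbb R^d$ without a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates for Sobolev descent, or SrMMD flow, assume a source condition at every point of the unknown trajectory. We remove this assumption on $\mathbb R^d$ for Matérn-type kernels and their Stein kernels, so the results cover both generative modelling and sampling. For a class of targets containing Gaussian mixtures and logistic regression posteriors, the maximum mean discrepancy (MMD) decays like $e^{-t}$ up to an error $\lambda^{1-\varepsilon}$, where $\lambda$ is the regularization parameter. The exponent $1$ is optimal, and we also obtain a bound in KL divergence. With $N$ particles, the discrete scheme reaches error $N^{-1/2+\varepsilon}$ and keeps it at all later iterations, whereas the previous bound was logarithmic in $N$. For Matérn-type kernels we also treat targets with disconnected support. The proofs use a modulated free energy and need no lower bound on the evolving density.

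## 1 Introduction

Sobolev descent [2] moves a distribution $\mu$ towards a target $\pi$ along the gradient of a gradient-penalized MMD witness. Tian, Sriperumbudur, Gretton and Chen [1] call it SrMMD flow and extend it to sampling through Stein kernels. Their main theorem gives exponential decay of $\mathrm{MMD}^2(\mu_t,\pi)$ up to a residual $O(\lambda^\alpha)$, $0<\alpha\le1$, provided that
$$m_{\mu_t}-m_\pi=S_{\mu_t}^{\alpha/2}q_t\quad\text{with }\|q_t\|_{\mathcal H}\text{ bounded along the flow.}\tag{1}$$
Here $m_\mu$ is the kernel mean embedding and $S_\mu$ is the gradient covariance operator.

As those authors point out, (1) is difficult to check, because it concerns the solution and not the data. They also show under a weaker condition that the residual vanishes as $\lambda\to0$. That limit is taken with $\mu_t$ held fixed, although $\mu_t$ depends on $\lambda$. Their results therefore do not decide whether the flow approaches a given target, even a mixture of two Gaussians.

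**Contributions.** We prove convergence under hypotheses on the kernel, the initial distribution and the target alone. After the background in Section 2, Section 3 introduces a free energy that compares $\mu_t$ with the mixture
$$\nu_t=e^{-t}\mu_0+(1-e^{-t})\pi .$$
Section 4 proves global convergence in continuous and discrete time. The error floor in $\mathrm{MMD}^2$ falls from $\lambda^\alpha$ to $\lambda^{2-\varepsilon}$, and the number of iterations needed for $\mathrm{MMD}^2\le\delta$ falls from $\tilde O(\delta^{-1/\alpha})$ to $O(\delta^{-1/2-\varepsilon})$. Section 5 improves the particle error from $(\log N)^{-\alpha/(2-\alpha)}$ to $N^{-1/2+\varepsilon}$. Section 6 states what is not covered.

**Notations.** We identify measures with their densities and write $\mu(\varphi)=\int\varphi\,d\mu$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$ and $B_R=\{|x|\le R\}$. The space $C_b^n$, with norm $\|\cdot\|_{C^n}$, consists of functions with bounded continuous derivatives up to order $n$, and $H^s$ is the Sobolev space on $\mathbb R^d$. We fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $B_1$ and supported in $B_2$, and put $\chi_R=\chi(\cdot/R)$. Constants $c,C>0$ depend only on $k,\mu_0,\pi$ and may change between occurrences.

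## 2 Background & Related Work

### 2.1 SrMMD flow

Let $k$ be a kernel with RKHS $\mathcal H$. Define $m_\mu$ and $S_\mu$ by $\langle f,m_\mu\rangle_{\mathcal H}=\mu(f)$ and $\langle f,S_\mu g\rangle_{\mathcal H}=\mu(\nabla f\cdot\nabla g)$. Then $\mathrm{MMD}(\mu,\pi)=\|m_\mu-m_\pi\|_{\mathcal H}$, and the regularized witness is
$$f_\mu=(S_\mu+\lambda)^{-1}(m_\mu-m_\pi).$$
An *SrMMD flow* is a $W_2$-continuous curve $\mu_t=\mathrm{Law}(X_t)$ with $\dot X_t=-\nabla f_{\mu_t}(X_t)$. *SrMMD descent* with step $\gamma$ is the iteration $\mu_{s+1}=(\mathrm{Id}-\gamma\nabla f_{\mu_s})_\#\mu_s$.

For $\pi=e^{-V}$, the Langevin Stein kernel with base $k_0$ is
$$k(x,y)=\sum_{i=1}^d(\partial_{x_i}-\partial_iV(x))(\partial_{y_i}-\partial_iV(y))\,k_0(x,y).$$
In this case $m_\pi=0$, and $\mathrm{MMD}(\mu,\pi)$ is the kernel Stein discrepancy (KSD).

### 2.2 Convergence of MMD and KSD flows

The early guarantees for MMD flow [3] and its de-regularized variant [4] also involve conditions on the trajectory. KSD flow was introduced in [5]. For unregularized flows of Riesz kernels on the torus, Chizat et al. [6] prove global convergence in the Coulomb case and local convergence for smoother kernels. For energy kernels on $\mathbb R^d$, no rate holds uniformly in the initial distribution [7].

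The closest work in method is that of Lin and Rigollet [8]. On a closed manifold with uniform target, they observe that entropy is a Lyapunov functional for MMD flow when the kernel commutes with the Laplacian. We use the same commutation, with a moving nonuniform reference and with kernels that commute only approximately. The idea of adding a relative entropy to a modulated energy to obtain a cancellation is due to Bresch, Jabin and Wang [9].

For Stein variational gradient descent (SVGD), the entropy of the joint law of the particles gives a time-averaged KSD rate $N^{-1/2}$ [10]; see [11] for regularized SVGD. Our particle analysis uses a pathwise form of that idea. A logarithmic bound valid at all times is known for a target-adapted SVGD on compact manifolds [12].

## 3 A Modulated Free Energy for SrMMD Flow

**Assumption 1 (Kernel).** Let $\kappa(x)=\int e^{ix\cdot\xi}\hat\kappa(\xi)\,d\xi$, where $\hat\kappa$ is even, $\hat\kappa(\xi)\asymp\langle\xi\rangle^{-2r}$ and $r>d/2+4$. The kernel $k$ is one of the following:

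- **(M)** $\kappa(x-y)$;
- **(S)** the Langevin Stein kernel with base $\kappa(x-y)$;
- **(T)** the Langevin Stein kernel with the tilted base $\kappa(x-y)/(\langle x\rangle\langle y\rangle)$.

Sufficiently smooth Matérn kernels of any bandwidth qualify as $\kappa$. Tilting is a known way to make a Stein kernel bounded [13]. We put $n=\lceil r\rceil$.

**Assumption 2 (Initial and target distributions).** We have $\mu_0=e^{-|x|^2/2-U_0}$ and $\pi=e^{-|x|^2/2-U}$ with $\nabla U_0,\nabla U\in C_b^\infty$. For $W=\log(\pi/\mu_0)$, the limit $W_\infty(x)=\lim_{\rho\to\infty}W(\rho x)/\rho$ exists for every $x$.

No smallness is assumed, and $\pi/\mu_0$ need not be bounded above or away from zero. The limit exists whenever $W$ is a bounded function plus a difference of convex Lipschitz functions. Thus $\mu_0=\mathcal N(m,I)$, with any mean $m$, is admissible for both of the following targets.

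- A mixture $\pi=\varrho*\mathcal N(0,I)$, with $\varrho$ any compactly supported distribution. Here $-U$ is the log-Laplace transform of a compactly supported measure.
- A logistic regression posterior with a standard Gaussian prior.

Unit variance is only a normalization, since a dilation merely changes the bandwidth, the scale of the tilt and $\lambda$.

To treat the three kernels together, let $A\eta=\eta$ in case (M). Otherwise let $A\eta=w(\nabla\eta+\eta\nabla V)$, with $w=1$ in case (S) and $w=\langle x\rangle^{-1}$ in case (T). Put $(\zeta,\zeta')_\kappa=\int\hat\zeta\cdot\overline{\hat\zeta'}\,\hat\kappa\,d\xi$, so that $k(x,y)=(A\delta_x,A\delta_y)_\kappa$. Define
$$\langle\eta,\eta'\rangle_0=(A\eta,A\eta')_\kappa,\qquad\langle\eta,\eta'\rangle_1=(A\eta,(1-\Delta)A\eta')_\kappa .$$
Then $\|\mu-\nu\|_0=\mathrm{MMD}(\mu,\nu)$, and $\|\eta\|_j\asymp\|A\eta\|_{H^{j-r}}$ for $j=0,1$. Finally, set
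$$\sigma_\mu=\mu-\pi+\nabla\cdot(\mu\nabla f_\mu),\qquad\psi_t=\log\nu_t,\qquad\mathcal L_t=\Delta+\nabla\psi_t\cdot\nabla,\qquad h_t=1-\pi/\nu_t\le1 .$$
The definition of $f_\mu$ says exactly that $\sigma_\mu$ has mean embedding $\lambda f_\mu$.

**Proposition 3.1 (Evolution identities).** *Under Assumptions 1 and 2, or under the hypotheses of Theorem 4.2, an SrMMD flow exists on $[0,\infty)$. Along every such flow $\mathrm{MMD}(\mu_t,\pi)$ is nonincreasing, and $\eta_t=\mu_t-\nu_t$ satisfies*
$$\frac d{dt}\frac12\|\eta_t\|_j^2=\langle\eta_t,\sigma_{\mu_t}-\eta_t\rangle_j\quad(j=0,1),\qquad\mathrm{KL}(\mu_t\|\nu_t)=\int_0^t\mu_s(\mathcal L_sf_{\mu_s}+h_s)\,ds.\tag{2}$$

Formally $\sigma_\mu=0$ when $\lambda=0$, and the flow is then the interpolation $\nu_t$ of Moser [14]; see also [2]. A direct estimate of $\|\eta_t\|_0$ loses one derivative. We recover it with the free energy
$$\tfrac12\|\eta_t\|_1^2+\lambda\,\mathrm{KL}(\mu_t\|\nu_t).$$
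The leading term in the derivative of the first summand is $-\lambda\eta_t(\Delta f_{\mu_t})$, and the entropy supplies the same term with the opposite sign.

## 4 Global Convergence of SrMMD Gradient Flow

In the theorems below, $\lambda_0>0$ depends only on $\varepsilon,k,\mu_0,\pi$.

**Theorem 4.1 (Exponential decay in continuous time).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. For $\lambda\le\lambda_0$, every SrMMD flow satisfies $\sup_{t\ge0}\mathrm{MMD}(\mu_t,\nu_t)\le\lambda^{1-\varepsilon}$. In particular,*
$$\big|\mathrm{MMD}(\mu_t,\pi)-e^{-t}\,\mathrm{MMD}(\mu_0,\pi)\big|\le\lambda^{1-\varepsilon}\qquad\text{for all }t\ge0.\tag{3}$$
*At time $T=\log(1/\lambda)$ we also have $\mathrm{KL}(\mu_T\|\pi)\le\lambda^{1-\varepsilon}$. If $\mu_0\ne\pi$, the left side of (3) is at least $c\lambda$ at $t=1$.*

The proof is in Appendix A.3. The KL bound matters for sampling, because a KSD with a rapidly decaying base kernel need not detect escaping mass [15]. The guarantees of [1] are in MMD and KSD only.

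The next theorem allows the target to vanish on open sets.

**Theorem 4.2 (Targets without positivity or isoperimetry).** *Let $k$ be of type (M), and let $p\propto\prod_i\operatorname{sech}x_i$ be a probability density. Suppose that $\mu_0/p,\ \pi/p\in C_b^{n+1}$ and $\inf\mu_0/p>0$. Then, for $\lambda\le1/2$ and all $t\ge0$, every SrMMD flow satisfies*
$$\mathrm{MMD}(\mu_t,\nu_t)\le\sqrt\lambda\,\exp(Ce^{Ct}),\qquad\mathrm{MMD}(\mu_t,\pi)\le e^{-t}\,\mathrm{MMD}(\mu_0,\pi)+C\big(\log\tfrac1\lambda\big)^{-c}.$$

The proof is in Appendix A.4. The theorem covers finite Gaussian mixtures with arbitrary nondegenerate covariances. It also covers every compactly supported $C^{n+1}$ density, including those with disconnected support, which satisfy no Poincaré inequality.

**Theorem 4.3 (Exponential decay in discrete time).** *Suppose Assumptions 1 and 2 hold with $k$ of type (M) or (T), and let $\varepsilon\in(0,1)$. For $\lambda\le\lambda_0$ and $0<\gamma\le\lambda^{1+\varepsilon}$, SrMMD descent satisfies*
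$$\mathrm{MMD}(\mu_s,\pi)\le(1-\gamma)^s\,\mathrm{MMD}(\mu_0,\pi)+\lambda^{1-\varepsilon}\qquad\text{for all }s\ge0 .$$

The proof is in Appendix A.5. Choosing $\lambda^{1-\varepsilon}=\sqrt\delta/2$ and $\gamma=\lambda^{1+\varepsilon}$, and then renaming $\varepsilon$, gives the iteration count in Table 1.

| | Tian et al. [1, Theorems 4.1, 4.3, 5.2] | This paper |
|---|---|---|
| Condition on the trajectory | (1), with $\alpha\le1$ | none |
| Error floor in $\mathrm{MMD}^2$ | $\lambda^\alpha$ | $\lambda^{2-\varepsilon}$ |
| Iterations for $\mathrm{MMD}^2\le\delta$ | $\tilde O(\delta^{-1/\alpha})$ | $O(\delta^{-1/2-\varepsilon})$ |
| Particle error in MMD | $(\log N)^{-\alpha/(2-\alpha)}$ | $N^{-1/2+\varepsilon}$ |

*Table 1: Guarantees for SrMMD flow and descent. The last column assumes Assumptions 1 and 2.*

## 5 Particle Implementation of SrMMD Descent

Draw $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\mu_0$, and iterate
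$$x_{s+1}^{(i)}=x_s^{(i)}-\gamma\nabla f_{\hat\mu_s}(x_s^{(i)}),\qquad\hat\mu_s=\frac1N\sum_i\delta_{x_s^{(i)}} .$$
This is the algorithm of [1, Section 5], without modification.

**Theorem 5.1 (Convergence of the particle scheme).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. Let $\lambda\le\lambda_0$, $N\ge\lambda^{-2}$ and $1/N\le\gamma\le\lambda^{1+\varepsilon}$. In case (S), assume also that $N\le2\lambda^{-2}$. With probability at least $1-1/N$,*
$$\mathrm{MMD}(\hat\mu_s,\pi)\le(1-\gamma)^s\,\mathrm{MMD}(\mu_0,\pi)+\lambda^{1-\varepsilon}\qquad\text{simultaneously for all }s\ge0 .$$

The proof is in Appendix C. Take $\lambda=N^{-1/2}$ and $\gamma=\lambda^{1+\varepsilon}$. For each of the three kernels and large $N$, every iterate after the first $N^{1/2+\varepsilon}$ then has error at most $N^{-1/2+\varepsilon}$, with probability at least $1-1/N$. Up to $N^\varepsilon$, this is the accuracy of $N$ independent samples from $\pi$. Unlike [10], it involves no averaging over time.

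## 6 Discussion

We have replaced the trajectory condition (1) by checkable assumptions and obtained stronger rates. Several limitations remain.

- Our kernel class is narrower than that of the conditional theorems in [1]. It excludes the Gaussian kernel, whose RKHS is not stable under smooth cutoffs.
- The rate $e^{-t}$ and the exponents in Table 1 do not depend on the target, but $\lambda_0$ does. We claim no polynomial dependence on the dimension or on the separation of modes.
- For the unbounded kernel (S), we treat the flow and the particle scheme, but not population descent.
- We do not prove that the error tends to zero at fixed $\lambda$, which [1, Appendix C] deduces from (1).

---

# Supplementary Material

## A Proof of Main Results

**Additional notations.** Let $\varpi(x)=\langle x\rangle$ in case (S), and $\varpi=1$ otherwise. For a signed measure $\eta$, put $\eta^\circ=\eta-\theta_\eta\pi$, where $\theta_\eta=0$ in case (M) and $\theta_\eta=\eta(\chi)/\pi(\chi)$ in the Stein cases. Then $A\eta^\circ=A\eta$. The proofs use Lemmas B.1 and B.2, which are independent of this appendix.

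### A.1 Proof of Proposition 3.1

By Lemma B.1(a),
$$|\nabla^jf(x)|\le C\varpi(x)\|f\|_{\mathcal H}\qquad(j\le2).\tag{A.1}$$
Also, $m_\mu$ and $S_\mu$ are integrals of continuous maps of at most quadratic growth. Hence $\mu\mapsto f_\mu$ is continuous from $W_2$ to $\mathcal H$.

Along a flow, (A.1) bounds $\langle X_t\rangle/\langle X_0\rangle$ on bounded time intervals. We may therefore differentiate $A\mu_t=\mathbb E\,A\delta_{X_t}$ in $H^{1-r}$. Since $\partial_t\nu_t=\pi-\nu_t$, this gives the first identity in (2). With $m=m_{\mu_t}-m_\pi$, it also gives
$$\frac d{dt}\frac12\|m\|_{\mathcal H}^2=-\langle m,S_{\mu_t}(S_{\mu_t}+\lambda)^{-1}m\rangle_{\mathcal H}\le0.\tag{A.2}$$
Liouville's formula and $\partial_t\psi_t=-h_t$ yield
$$\frac d{dt}\log\frac{\mu_t}{\nu_t}(X_t)=(\mathcal L_tf_{\mu_t}+h_t)(X_t).$$
On bounded time intervals the right side is bounded above by a multiple of $\langle X_0\rangle^2$. Integrating in time and taking expectations gives the second identity.

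For existence, approximate $\mu_0$ in $W_2$ by finitely supported measures. Their flows solve ordinary differential equations with $C^1$ right sides, and are global by (A.1) and (A.2). On bounded intervals these curves are equi-Lipschitz in $W_2$ and have uniformly integrable second moments, so a subsequence converges locally uniformly. By continuity of $\mu\mapsto f_\mu$, the velocity fields and their characteristics converge as well. The limit is an SrMMD flow. ∎

### A.2 The free energy inequality

Suppose Assumptions 1 and 2 hold and $\lambda$ is small. Set
$$T=\log(1/\lambda),\qquad R=4\sqrt T .$$
The symbol $\Lambda$ denotes a factor bounded by $Ce^{CR}$, which may change between occurrences. Thus $\Lambda\le\lambda^{-o(1)}$. Since $e^{-R^2/4}=\lambda^4$, for each fixed $K$ and small $\lambda$ we have
$$\int_{|x|>R}e^{|x|^2/4+K|x|}\,d(\nu_t+\pi)\le\lambda^3\qquad\text{for all }t.\tag{A.3}$$

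Let $a(t)\le\Lambda$ be the function given by Lemma B.2 for this $R$, and put
$$M=\Big(\frac R{1+\int_0^\infty a}\Big)^{1/2}.$$
Then $M\le\sqrt R$, and $M\to\infty$ as $\lambda\to0$. Define
$$\langle\cdot,\cdot\rangle_\star=\langle\cdot,\cdot\rangle_1+M^2R^2\langle\cdot,\cdot\rangle_0,\qquad\mathsf m(\mu)=\int_{|x|>R}|x|^2d\mu,\qquad Q(\mu,t)=\|\mu-\nu_t\|_\star^2+\lambda\mathsf m(\mu).$$

**Proposition A.1.** *Let $t>0$, and let $\mu$ be any probability measure with $Q=Q(\mu,t)\le\lambda^{9/5}$. Put $\eta=\mu-\nu_t$. Then $\lambda\|f_\mu\|_{\mathcal H}\le\Lambda(\lambda+\sqrt Q)$, and*
$$\langle\eta,\sigma_\mu-\eta\rangle_\star+\lambda\,\mu(\mathcal L_tf_\mu+h_t)\le\omega(t)\,Q+\Lambda\lambda^2,\qquad\omega(t)=C\big(M^{-1}+MR\,a(t)\big).\tag{A.4}$$

By the choice of $M$,
$$\int_0^T\omega\,dt\le CR^2/M=o(\log(1/\lambda)).\tag{A.5}$$

*Proof.* We drop the indices from $f_\mu,\sigma_\mu,\nu_t,\psi_t,\mathcal L_t,h_t,\theta_\eta$. Write $e_j=\|\eta\|_j$ and $\mathsf m=\mathsf m(\mu)$, so that $e_1\le\lambda^{9/10}$ and $\mathsf m\le\lambda^{4/5}$. For $u\in\mathcal H$, let
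$$[u]^2=\lambda\langle u,(S_\mu+\lambda)u\rangle_{\mathcal H}=\lambda\,\mu(|\nabla u|^2)+\lambda^2\|u\|_{\mathcal H}^2 .$$

**Step 1: A transport estimate.** We claim that for every $u\in\mathcal H$ and every vector field $b\in C_b^n$ supported in $B_{2R}$,
$$\lambda|\theta\,\pi(b\cdot\nabla u)|+\lambda|\eta(b\cdot\nabla u)|\le C\|b\|_{C^n}(e_1+\lambda)[u].\tag{A.6}$$
Since $\eta$ has mass zero, $\theta\,\pi(\chi_R)=-\eta(1-\chi_R)-\eta^\circ(\chi_R)$. By (A.3) and Lemma B.1(b),
$$|\theta|\le C(\mathsf m+\lambda^3)+\Lambda e_0\le\lambda^{3/4}.$$
Let $b'=b\pi/\nu=b(1-h)$. By (B.3), $\|b'\|_{C^n}\le\Lambda\|b\|_{C^n}$. Moreover,
$$\pi(b\cdot\nabla u)=\nu(b'\cdot\nabla u)=(\mu-\eta^\circ-\theta\pi)(b'\cdot\nabla u).$$
Bound the three terms by Cauchy–Schwarz, Lemma B.1(c) and (A.1), respectively. This gives
$$|\pi(b\cdot\nabla u)|\le\Lambda\|b\|_{C^n}\Big(\lambda^{-1/2}+\frac{e_1+|\theta|}\lambda\Big)[u]\le\Lambda\lambda^{-1/2}\|b\|_{C^n}[u].$$
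The first term in (A.6) is therefore at most $\Lambda\lambda^{5/4}\|b\|_{C^n}[u]\le\lambda\|b\|_{C^n}[u]$. The bound on the second follows from $\eta=\eta^\circ+\theta\pi$ and Lemma B.1(c).

**Step 2: Approximating the witness.** Let $\phi_t$ be the solution of $-\mathcal L\phi_t=h$ from Lemma B.2, and put
$$\phi=\chi_R\Big(\phi_t-\frac{\pi(\chi_R\phi_t)}{\pi(\chi_R)}\Big),\qquad g=f-\phi .$$
The oscillation of $\phi_t$ on $B_{2R}$ is at most $CRa$, so $\|\nabla\phi\|_{C^n}\le Ca$. Since $\pi(\phi)=0$, Lemma B.1(b) gives $\|\phi\|_{\mathcal H}\le C\|\phi\|_{H^r}\le\Lambda$.

We have $(S_\mu+\lambda)g=m_\eta+q$, where $q=m_\nu-m_\pi-(S_\mu+\lambda)\phi$. Integration by parts gives $(\nu-\pi)(u)=\nu(\nabla\phi_t\cdot\nabla u)$, and hence
$$\langle q,u\rangle_{\mathcal H}=\nu\big(\nabla(\phi_t-\phi)\cdot\nabla u\big)-\eta(\nabla\phi\cdot\nabla u)-\lambda\langle\phi,u\rangle_{\mathcal H}.$$
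The first integrand vanishes on $B_R$. By (A.3), (B.3) and (A.6),
$$\lambda|\langle q,u\rangle_{\mathcal H}|\le(Cae_1+\Lambda\lambda)[u].$$
Taking $u=(S_\mu+\lambda)^{-1}q$ shows that $[(S_\mu+\lambda)^{-1}q]\le Cae_1+\Lambda\lambda$. Since $[(S_\mu+\lambda)^{-1}m_\eta]\le e_0$, we obtain
$$[g]\le e_0+Cae_1+\Lambda\lambda\le\Big(\frac1{MR}+Ca\Big)\sqrt Q+\Lambda\lambda.\tag{A.7}$$
The bound on $\lambda\|f\|_{\mathcal H}\le[g]+\Lambda\lambda$ follows.

Next, $\langle\eta,\sigma-\eta\rangle_0=\langle m_\eta,\lambda f-m_\eta\rangle_{\mathcal H}$, and
$$\lambda f-m_\eta=-S_\mu(S_\mu+\lambda)^{-1}m_\eta+\lambda(S_\mu+\lambda)^{-1}q+\lambda\phi .$$
The first term pairs nonpositively with $m_\eta$. Therefore
$$M^2R^2\langle\eta,\sigma-\eta\rangle_0\le M^2R^2e_0(Cae_1+\Lambda\lambda)\le CMRa\,Q+\Lambda\lambda\sqrt Q.\tag{A.8}$$

**Step 3: The cancellation.** Lemma B.1(d) and the bound $|\eta^\circ(\Delta\phi)|\le\Lambda e_0$, which follows from Lemma B.1(b) and (B.3), give
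$$\langle\eta,\sigma-\eta\rangle_1\le-\lambda\,\eta^\circ(\Delta g)+(C[g]+\Lambda\lambda)e_1 .$$
On the other hand, $\nu(\mathcal Lg)=0$ and $\pi(\Delta g)=\pi(\nabla V\cdot\nabla g)$. Hence
$$\lambda\mu(\mathcal Lf+h)=\lambda\,\eta^\circ(\Delta g)+\lambda\theta\,\pi(\nabla V\cdot\nabla g)+\lambda\,\eta(\nabla\psi\cdot\nabla g)+\lambda\,\mu(\mathcal L\phi+h).$$
When these two displays are added, the terms containing $\Delta g$ cancel.

Split the two middle terms using $1=\chi_R+(1-\chi_R)$.

- The fields $\chi_R\nabla V$ and $\chi_R\nabla\psi$ have $C^n$ norm at most $CR$. By (A.6), they contribute at most $CR(e_1+\lambda)[g]$.
- The outer integrals against $\pi$ and $\nu$ contribute at most $\lambda[g]$, by (A.1) and (A.3).
- The outer integral against $\mu$ contributes at most $C\sqrt{\lambda\mathsf m}\,[g]$, by Cauchy–Schwarz.

Finally, $\mathcal L\phi+h$ vanishes on $B_R$ and is at most $CRa+1$ elsewhere. Thus $\mu(\mathcal L\phi+h)\le(CRa+1)\mathsf m/R^2$. Altogether,
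$$\langle\eta,\sigma-\eta\rangle_1+\lambda\mu(\mathcal Lf+h)\le CR(\sqrt Q+\lambda)[g]+C(a+R^{-2})Q+\Lambda\lambda\sqrt Q .$$
Insert (A.7), add (A.8), and use $\Lambda\lambda\sqrt Q\le Q/M+\Lambda\lambda^2$. This proves (A.4). ∎

### A.3 Proof of Theorem 4.1

Let $\mathcal E_t=\frac12\|\eta_t\|_\star^2+\lambda\,\mathrm{KL}(\mu_t\|\nu_t)$. The Donsker–Varadhan inequality and (A.3) give
$$\tfrac14\mathsf m(\mu_t)\le\mathrm{KL}(\mu_t\|\nu_t)+\log\nu_t\big(e^{|x|^2\mathbf 1_{|x|>R}/4}\big)\le\mathrm{KL}(\mu_t\|\nu_t)+\lambda^3 .$$
Hence $Q(\mu_t,t)\le4\mathcal E_t+4\lambda^4$. As long as the right side is at most $\lambda^{9/5}$, (2) and (A.4) yield
$$\dot{\mathcal E}_t\le4\omega(t)\mathcal E_t+\Lambda\lambda^2 .$$
Since $\mathcal E_0=0$, Grönwall's inequality and (A.5) give $\mathcal E_t\le\lambda^{2-o(1)}$ on any such initial subinterval of $[0,T]$. By continuity the threshold is never reached, so the bound holds on all of $[0,T]$.

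Thus $\mathrm{MMD}(\mu_t,\nu_t)\le\lambda^{1-o(1)}$ for $t\le T$. For $t>T$, monotonicity gives
$$\mathrm{MMD}(\mu_t,\nu_t)\le\mathrm{MMD}(\mu_T,\pi)+C\lambda\le\lambda^{1-o(1)}.$$
This proves the first claim, and (3) follows from $\mathrm{MMD}(\nu_t,\pi)=e^{-t}\mathrm{MMD}(\mu_0,\pi)$.

The function $\log(\nu_T/\pi)\le\log(1+\lambda e^{-W})$ is at most $\Lambda\lambda$ on $B_R$ and at most $C|x|$ elsewhere. Therefore
$$\mathrm{KL}(\mu_T\|\pi)\le\mathrm{KL}(\mu_T\|\nu_T)+\Lambda\lambda+C\mathsf m(\mu_T)\le\lambda^{1-o(1)} .$$

Finally, $\mathrm{KL}(\mu_t\|\nu_t)\le1$ for $t\le1$. By Donsker–Varadhan, the second moments of $\mu_t$, and hence $\|S_{\mu_t}\|_{\mathrm{op}}$, are then bounded by $C$. So $S_{\mu_t}(S_{\mu_t}+\lambda)^{-1}\le1-c\lambda$, and (A.2) gives $\mathrm{MMD}(\mu_1,\pi)\ge e^{-1+c\lambda}\,\mathrm{MMD}(\mu_0,\pi)$. ∎

### A.4 Proof of Theorem 4.2

We first construct $b\in C_b^n$ with $-\nabla\cdot(pb)=\mu_0-\pi$. Let $u=(\mu_0-\pi)/p$ and
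$$u_i=\mathbb E_p[u\mid x_1,\dots,x_i]-\mathbb E_p[u\mid x_1,\dots,x_{i-1}].$$
Then $u=\sum_iu_i$ and $u_i\in C_b^{n+1}$. Put
$$b_i(x)=\cosh x_i\int_{x_i}^\infty u_i(x_1,\dots,x_{i-1},s)\operatorname{sech}s\,ds .$$
The integral over the whole line vanishes, so for $x_i<0$ we may replace $\int_{x_i}^\infty$ by $-\int_{-\infty}^{x_i}$. Hence $b_i$ and its derivatives in $x_1,\dots,x_{i-1}$ are bounded. The identity $\partial_ib_i=b_i\tanh x_i-u_i$ bounds the remaining derivatives and gives the required divergence.

It follows that $\nu_t-\pi=-\nabla\cdot(\nu_tv_t)$ with $v_t=e^{-t}bp/\nu_t$. Since $\nu_t/p\ge ce^{-t}$,
$$1+\|v_t\|_{C^n}+\|\nabla\psi_t\|_{C^n}\le K_t:=Ce^{Ct}.$$
Write $f=f_{\mu_t}$, and define $[f]$ as in Appendix A.2. By Lemma B.1(c),
$$[f]^2=\lambda(\mu_t-\pi)(f)=\lambda\eta_t(f)+\lambda\mu_t(v_t\cdot\nabla f)-\lambda\eta_t(v_t\cdot\nabla f)\le CK_t(\|\eta_t\|_1+\sqrt\lambda)[f].$$
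Let $\mathcal E_t=\frac12\|\eta_t\|_1^2+\lambda\mathrm{KL}(\mu_t\|\nu_t)$. Using (2), $\nu_t(\mathcal L_tf)=0$, $h_t\le1$ and Lemma B.1(c,d), we get
$$\dot{\mathcal E}_t\le\langle\eta_t,\sigma_{\mu_t}\rangle_1+\lambda\eta_t(\Delta f)+\lambda\eta_t(\nabla\psi_t\cdot\nabla f)+\lambda\le CK_t\|\eta_t\|_1[f]+\lambda\le CK_t^2(\mathcal E_t+\lambda).$$
Grönwall's inequality proves the first bound.

For small $\lambda$, that bound is at most $\lambda^{1/4}$ up to a time $c\log\log(1/\lambda)$. Monotonicity of $\mathrm{MMD}(\mu_t,\pi)$ after this time gives the second bound. For $\lambda$ bounded away from zero, the second bound follows from monotonicity alone. ∎

### A.5 Proof of Theorem 4.3

By Appendix A.1, the map $\mu\mapsto(\mathrm{Id}-\gamma\nabla f_\mu)_\#\mu$ is $W_2$-continuous. Fix $\lambda,\gamma,s$ and let $N\to\infty$. Almost surely $\hat\mu_0\to\mu_0$ in $W_2$, so $\hat\mu_s\to\mu_s$ in $W_2$ and in MMD. The bound of Theorem 5.1 passes to the limit. ∎

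## B Auxiliary Results

**Lemma B.1 (Kernel estimates).** *Suppose Assumption 1 holds, together with Assumption 2 in the Stein cases. Let $\eta$ be a finite signed measure with finite first moment.*

*(a) For $j\le2$, the map $x\mapsto A\delta_x$ is $C^j$ into $H^{3-j-r}$, and its derivatives of order at most $j$ are bounded by $C\varpi(x)$.*

*(b) We have $\|\eta^\circ\|_{H^{-r}}+\|\varpi\eta^\circ\|_{H^{-r}}\le C\|\eta\|_0$. Every $\varphi\in H^r$ with $\pi(\varphi)=0$ lies in $\mathcal H$, and $\|\varphi\|_{\mathcal H}\le C\|\varphi\|_{H^r}$.*

*(c) For $b\in C_b^n$ and $f\in\mathcal H$, we have $|\eta^\circ(b\cdot\nabla f)|\le C\|b\|_{C^n}\|f\|_{\mathcal H}\|\eta\|_1$.*

*(d) If $\mu$ has a finite second moment, then $|\langle\eta,\sigma_\mu\rangle_1+\lambda\eta^\circ(\Delta f_\mu)|\le C\lambda\|f_\mu\|_{\mathcal H}\|\eta\|_1$.*

*Proof.* The distribution $A\delta_x$ is a combination of $\delta_x$ and $\nabla\delta_x$ whose coefficients, with all their derivatives, are $O(\varpi(x))$. Derivatives of $\delta_x$ of order $j+1$ depend continuously on $x$ in $H^s$ when $s<-d/2-j-1$. Since $r>d/2+4$, this proves (a).

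Consequently, mean embeddings extend to sums $\zeta$ of derivatives of order at most two of measures that integrate $\varpi$. They satisfy $\langle f,m_\zeta\rangle_{\mathcal H}=\zeta(f)$ and $\langle m_\zeta,m_{\zeta'}\rangle_{\mathcal H}=\langle\zeta,\zeta'\rangle_0$.

Let $|\eta|_{(s)}=\|\eta\|_{H^s}$ in case (M), and $|\eta|_{(s)}=\|w\eta\|_{H^{s+1}}+\|xw\eta\|_{H^s}$ otherwise. We claim that, for $s\in\{-r,1-r\}$ and distributions with $|\eta|_{(s)}<\infty$,
$$c\,|\eta^\circ|_{(s)}\le\|A\eta\|_{H^s}\le C|\eta|_{(s)}.\tag{B.1}$$
Only the Stein cases need proof. With $u=w\eta$, we have $A\eta=\nabla u+xu+u\nabla(U-\log w)$, and $\nabla(U-\log w)\in C_b^\infty$. This gives the upper bound.

For the lower bound, integration by parts in Fourier variables shows that
$$2(\nabla u,xu)_{H^s}=\int\langle\xi\rangle^{2s}\,\xi\cdot\nabla|\hat u|^2\,d\xi=O(\|u\|_{H^s}^2),$$
first for Schwartz functions and then by density. Hence
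$$|\eta|_{(s)}\le C(\|A\eta\|_{H^s}+\|w\eta\|_{H^s}).\tag{B.2}$$
Suppose that $|\eta_j|_{(s)}=1$, $\eta_j(\chi)=0$ and $A\eta_j\to0$ in $H^s$. By Rellich's theorem and the bound on $xw\eta_j$, a subsequence of $w\eta_j$ converges in $H^s$. By (B.2), the corresponding $\eta_j$ converge in $|\cdot|_{(s)}$. The limit $\eta$ satisfies $\nabla(e^V\eta)=0$ and $\eta(\chi)=0$, so it is zero. This contradiction proves (B.1).

(b) In the Stein cases, $\varpi\eta=\langle x\rangle^{-1}w\eta+(x/\langle x\rangle)\cdot xw\eta$. Since $1/\varpi\in C_b^\infty$, the first claim follows from (B.1). For each finite combination $\eta$ of Dirac masses, we then have
$$|\eta(\varphi)|=|\eta^\circ(\varphi)|\le C\|\varphi\|_{H^r}\|m_\eta\|_{\mathcal H}.$$
The Riesz representation theorem gives the second claim.

(c) Since $\nabla\log w\in C_b^\infty$, we have $|\partial_i\zeta|_{(-r)}\le C|\zeta|_{(1-r)}$. Multiplication by $b$ has norm at most $C\|b\|_{C^n}$ on $H^s$ for $|s|\le n$. By (B.1),
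$$\|\nabla\cdot(b\eta^\circ)\|_0\le C\|b\|_{C^n}|\eta^\circ|_{(1-r)}\le C\|b\|_{C^n}\|\eta\|_1 .$$
Pairing with $f$ proves (c).

(d) Since $m_{\sigma_\mu}=\lambda f_\mu$, we have $\|\sigma_\mu\|_0=\lambda\|f_\mu\|_{\mathcal H}$ and $\lambda\eta^\circ(\Delta f_\mu)=(A\sigma_\mu,A\Delta\eta^\circ)_\kappa$. The quantity to be bounded is therefore
$$\big(A\sigma_\mu,\ A\eta^\circ+(A\Delta-\Delta A)\eta^\circ\big)_\kappa .$$
The commutator vanishes in case (M). In the Stein cases, every derivative of positive order of $w$ or $w\nabla V$ is $w$ times a $C_b^\infty$ function. So the commutator is a sum of terms $\beta w\partial^\alpha\eta^\circ$ with $\beta\in C_b^\infty$ and $|\alpha|\le2$. Its $H^{-r}$ norm is at most $C\|w\eta^\circ\|_{H^{2-r}}\le C\|\eta\|_1$. ∎

The next lemma derives bounds for a Poisson equation from Wasserstein contraction, as in [17]. The additional point is the integrated bound $o(R)$.

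**Lemma B.2 (Poisson equation).** *Under Assumption 2, the fields $\nabla\psi_t+x$ are bounded in every $C_b^j$, uniformly in $t$. For $t>0$ there is a smooth solution of $-\mathcal L_t\phi_t=h_t$, and for all $j\ge0$,*
$$|\nabla^jh_t(x)|+|\nabla^j\phi_t(x)|\le C_je^{-t+C_j|x|}.\tag{B.3}$$
*For large $R$ there is a function $a$ with $\|\nabla\phi_t\|_{C^n(B_{2R})}\le a(t)\le Ce^{CR}$. It is nonincreasing on each of three intervals that partition $(0,\infty)$, and $\int_0^\infty a=o(R)$ as $R\to\infty$.*

*Proof.* Put $\tau=\log(e^t-1)$ and $\varsigma(z)=1/(1+e^{-z})$. Then $\nu_t=\mu_0(1+e^{\tau+W})/(1+e^\tau)$. Writing $\psi_t=-|x|^2/2-U_t$, we obtain
$$\nabla U_t=\nabla U_0-\varsigma(\tau+W)\nabla W,\qquad h_t=\dot\tau\,g,\qquad g:=\varsigma(\tau)-\varsigma(\tau+W).$$
This proves the first claim. Let $L$ bound $\nabla W$, $\nabla U_t$ and $\nabla^2U_t$. We also have $h_t=e^{-t}(\mu_0/\nu_t-\pi/\nu_t)$. Both ratios are at most $e^{|W|}$, and their logarithms have bounded derivatives of all positive orders. Hence $|\nabla^jh_t|\le C_je^{-t+L|x|}$.

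**Step 1: Construction.** Let $P_s$ be the semigroup of
$$dZ_s=-(Z_s+\nabla U_t(Z_s))\,ds+\sqrt2\,dB_s ,$$
whose invariant law is $\nu_t$. Its drift $\beta$ satisfies
$$(x-y)\cdot(\beta(x)-\beta(y))\le-|x-y|^2+L\min(2|x-y|,|x-y|^2).$$
For such a drift, Eberle [16, Theorem 1 and Corollary 2] proves that $W_1(\rho P_s,\rho'P_s)\le Ce^{-cs}W_1(\rho,\rho')$, with constants depending only on $L$.

If $Z_0=x$, variation of constants gives
$$|Z_s-e^{-s}x|\le L+|G_s|,\qquad G_s\sim\mathcal N(0,(1-e^{-2s})I).\tag{B.4}$$
Couple $Z_s$ with $Y\sim\nu_t$ optimally for $W_1$. We have $\nu_t(h_t)=0$ and
$$|h_t(z)-h_t(y)|\le Ce^{-t}|z-y|^{1/2}(e^{L|z|}+e^{L|y|}).$$
Cauchy–Schwarz therefore gives $|P_sh_t(x)|\le Ce^{-t-cs+C|x|}$. So $\phi_t=\int_0^\infty P_sh_t\,ds$ solves the Poisson equation and satisfies (B.3) for $j=0$. Interior elliptic estimates on the ball of radius $\langle x\rangle^{-1}$ around $x$ give (B.3) for all $j$.

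**Step 2: Uniform bounds.** Let $\Phi=\phi_t/\dot\tau=\int_0^\infty P_sg\,ds$. The contraction gives $|\nabla P_sg|\le Ce^{-cs}$. Differentiating the stochastic flow, and using $|\nabla g|\le Le^{-|\tau+W|}$ and (B.4), also gives
$$|\nabla P_sg(x)|\le e^{Ls}\,\mathbb E|\nabla g(Z_s)|\le Ce^{Ls-|\tau+W(e^{-s}x)|}.$$
A weighted geometric mean of these two bounds yields
$$|\nabla\Phi(x)|\le C\int_0^\infty e^{-cs-c|\tau+W(e^{-s}x)|}\,ds.\tag{B.5}$$

Moreover, $\|\nabla\Phi\|_{C^j}\le C_j$ for every $j$, uniformly in $\tau$. To see this, let $O_s$ be the Ornstein–Uhlenbeck semigroup and put $G=g-\nabla U_t\cdot\nabla\Phi$. Then $-(\Delta-x\cdot\nabla)\Phi=G$. Since $\nabla\Phi$ is bounded, Itô's formula gives $\nabla\Phi=\int_0^\infty\nabla O_sG\,ds$. Mehler's formula and the heat kernel bounds give the Hölder estimate
$$\|\nabla O_sG\|_{C^{l+1/2}}\le C_le^{-s}(1+s^{-3/4})\|G\|_{C^l},\qquad l=0,\tfrac12,1,\dots$$
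The claim follows by induction on $l$.

**Step 3: The integrated bound.** The functions $W(\rho\,\cdot)/\rho$ are equi-Lipschitz, so they converge locally uniformly, and $W_\infty$ is positively homogeneous of degree one. Hence
$$\delta:=R^{-1/2}+R^{-1}\sup_{B_{3R}}|W-W_\infty|\longrightarrow0\qquad(R\to\infty).$$
Let $x\in B_{3R}$ and $|\tau|>\sqrt\delta R$. The set of $s$ with $|\tau+e^{-s}W_\infty(x)|\le2\delta R$ has length at most
$$\log\frac{\sqrt\delta+2\delta}{\sqrt\delta-2\delta}\le C\sqrt\delta .$$
Outside this set, $|\tau+W(e^{-s}x)|\ge\delta R\ge\sqrt R$. Thus (B.5) gives $|\nabla\Phi|\le C\sqrt\delta$ on $B_{3R}$. Interpolating on unit balls with the $C^{2n}$ bound gives $\|\nabla\Phi\|_{C^n(B_{2R})}\le C\delta^{1/4}$.

Together with (B.3), this allows the choice
$$a(t)=C\min\Big\{e^{C_1R-t},\ \dot\tau\big(\delta^{1/4}+\mathbf 1_{|\tau|\le\sqrt\delta R}\big)\Big\}$$
for a suitable constant $C_1$. It has the stated monotonicity because $\dot\tau=1/(1-e^{-t})$ decreases. The range $|\tau|\le C_1R$ contributes at most $C\delta^{1/4}R$ to $\int a$. Outside this range, either $t\le e^{-C_1R}$ or $t\ge C_1R$, and the contribution is at most $C$. ∎

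## C Convergence Analysis of the Particle Implementation

We prove Theorem 5.1, using the notation of Appendix A.2. Put $\Gamma=\lambda^{-\varepsilon/10}$, so that $\gamma\le\lambda\Gamma^{-10}$. Define $t_s$ by $e^{-t_s}=(1-\gamma)^s$. Then
$$\nu_{t_{s+1}}=\nu_{t_s}-\gamma(\nu_{t_s}-\pi).$$
For a configuration $X=(x_i)_{i\le N}$ with empirical measure $\hat\mu_X$, let
$$F(X)=(\nabla f_{\hat\mu_X}(x_i))_{i\le N},\qquad\Psi=\mathrm{Id}-\gamma F,\qquad|X|_N^2=\frac1N\sum_i|x_i|^2 .$$
The map $\Psi$ is $C^1$, and the algorithm is $X_s=\Psi^s(X_0)$. Set $\eta_s=\hat\mu_s-\nu_{t_{s+1}}$ and $Q_s=Q(\hat\mu_s,t_{s+1})$, and define
$$\mathcal G_s=\{X:Q(\hat\mu_X,t_{s+1})\le\lambda^2\Gamma^{1/4}\},\qquad\Omega_s=\{X_0:X_j\in\mathcal G_j\text{ for all }j<s\}.$$

**Step 1: Injectivity on $\mathcal G_s$.** Let $X\in\mathcal G_s$, and write $f=f_{\hat\mu_X}$ and $\varpi_i=\varpi(x_i)$. For small $\lambda$,
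$$1+\|f\|_{\mathcal H}\le\Gamma,\qquad\max_i\varpi_i\le\Gamma\lambda^{-1/2},\qquad\hat\mu_X(\varpi^3)\le\Lambda,\qquad\hat\mu_X(\varpi^4)\le\Gamma.\tag{C.1}$$
The first bound follows from Proposition A.1, and the others are trivial unless $k$ is of type (S). In that case they follow from
$$\mathsf m\le\lambda\Gamma^{1/4},\qquad\max_{|x_i|>R}|x_i|^2\le N\mathsf m\le2\Gamma^{1/4}/\lambda,\qquad N\mathsf m^2\le2\Gamma^{1/2}.$$

Let $X'\in\mathcal G_s$ have witness $f'$, and put $p_i=\varpi(x_i)+\varpi(x_i')$, which bounds $\varpi$ on the segment $[x_i,x_i']$. Subtracting the two witness equations and using Lemma B.1(a), we get
$$\lambda\|f-f'\|_{\mathcal H}\le C(1+\|f'\|_{\mathcal H})\frac1N\sum_ip_i^2|x_i-x_i'|\le C\Gamma^{3/2}|X-X'|_N .$$
With (A.1) and (C.1), this gives $|F(X)-F(X')|_N\le C\Gamma^2\lambda^{-1}|X-X'|_N$. Since $\gamma\le\lambda\Gamma^{-10}$, the map $\Psi$ is injective on $\mathcal G_s$. Hence $\Psi^s$ is injective on $\Omega_s$.

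**Step 2: A pathwise entropy.** Write $DF=H+B$. Here $H$ is block diagonal with blocks $\nabla^2f(x_i)$, and $B$ comes from the dependence of $f$ on $X$. Differentiating the witness equation gives
$$|B_{ij}|\le\frac{C(1+\|f\|_{\mathcal H})\,\varpi_i\varpi_j^2}{N\lambda}.$$
For $X_s\in\mathcal G_s$, the bounds (C.1), Proposition A.1 and $N\ge\lambda^{-2}$ imply
$$\gamma\|DF\|_{\mathrm{op}}\le\tfrac12,\qquad\|DF\|_{\mathrm F}^2\le CN\Gamma^4,\qquad\tfrac1N|\operatorname{tr}B|\le\Lambda(\lambda+\sqrt{Q_s}).$$
If $\|E\|_{\mathrm{op}}\le\frac12$, then $\det(I-E)>0$ and $|\log\det(I-E)+\operatorname{tr}E|\le\|E\|_{\mathrm F}^2$. Consequently,
$$-\frac1N\log\det D\Psi(X_s)\le\gamma\hat\mu_s(\Delta f)+\gamma\Lambda(\lambda+\sqrt{Q_s}).$$

On $\Omega_s$, define
$$\ell_s=\frac1N\log\frac{\mu_0^{\otimes N}(X_0)}{\nu_{t_s}^{\otimes N}(X_s)\,\det D\Psi^s(X_0)},$$
so that $\ell_0=0$. For $t=t_{s+1}$, the inequality $\log z\le z-1$ gives
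$$\psi_{t_s}-\psi_t\le\frac\gamma{1-\gamma}h_t\le\gamma h_t+2\gamma^2 .$$
Since $\nabla^2\psi_t$ is bounded, we also have
$$\psi_t(x)-\psi_t(x-\gamma\nabla f(x))\le\gamma\nabla\psi_t(x)\cdot\nabla f(x)+C\gamma^2|\nabla f(x)|^2 .$$
Averaging over the particles and using $\hat\mu_s(|\nabla f|^2)\le C\Gamma^3$, we obtain on $\Omega_{s+1}$
$$\ell_{s+1}-\ell_s\le\gamma\,\hat\mu_s(\mathcal L_tf+h_t)+\gamma\Lambda(\lambda+\sqrt{Q_s}).\tag{C.2}$$

**Step 3: The one-step recursion.** Work on $\Omega_{s+1}$, and put $\sigma=\sigma_{\hat\mu_s}$. By (C.1), every particle moves a distance at most $1$. Taylor's formula and Lemma B.1(a) give
$$\eta_{s+1}=\eta_s+\gamma(\sigma-\eta_s)+\rho,\qquad\|\rho\|_1\le C\gamma^2\hat\mu_s(\varpi|\nabla f|^2)\le C\gamma^2\Gamma^3 .$$
Interpolation and Lemma B.1(a) also give
$$\|\sigma\|_1^2\le C\|\sigma\|_0\|A\sigma\|_{H^{2-r}}\le C\lambda\|f\|_{\mathcal H}\,\hat\mu_s\big(\varpi(1+|\nabla f|)\big)\le C\lambda\Gamma^3 .$$
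Since $\|\cdot\|_\star^2\le\Gamma\|\cdot\|_1^2$ and $\|\eta_s\|_\star\le\Gamma\lambda$, expanding the square yields
$$\tfrac12\|\eta_{s+1}\|_\star^2-\tfrac12\|\eta_s\|_\star^2\le\gamma\langle\eta_s,\sigma-\eta_s\rangle_\star+C\gamma^2\lambda\Gamma^5 .$$
The last term is at most $\gamma\lambda^2$. Let $\mathcal E_s=\frac12\|\eta_s\|_\star^2+\lambda\ell_s+\lambda^2$. Adding $\lambda$ times (C.2) and applying (A.4), we obtain
$$\mathcal E_{s+1}-\mathcal E_s\le C\gamma\,\omega(t_{s+1})\,Q_s+\gamma\Lambda\lambda^2\qquad\text{on }\Omega_{s+1}.\tag{C.3}$$

**Step 4: Iterating on an event of high probability.** Let $s_*=\lceil T/\gamma\rceil$. Since $\Psi^s$ is injective on $\Omega_s$ with positive Jacobian, the change of variables formula and (A.3) give
$$\mathbb E\Big[\mathbf 1_{\Omega_s}e^{N(\mathsf m(\hat\mu_s)/4-\ell_s)}\Big]\le\Big(\nu_{t_s}\big(e^{|x|^2\mathbf 1_{|x|>R}/4}\big)\Big)^N\le e^{N\lambda^3}.$$
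We have $s_*+1\le N^2$ and $N\lambda\ge\sqrt N$. By Markov's inequality and a union bound, the following holds outside an event of probability $N^2e^{-\sqrt N/2}\le1/(2N)$:
$$\text{for all }s\le s_*,\qquad X_0\in\Omega_s\ \Longrightarrow\ \ell_s\ge\tfrac14\mathsf m(\hat\mu_s)-\lambda,\ \text{ and hence }Q_s\le4\mathcal E_s.\tag{C.4}$$

For the initial error we use Bernstein's inequality in a separable Hilbert space [18, Proposition 2]. It states that if i.i.d. centered vectors satisfy $\mathbb E\|\xi\|^j\le j!K^j/2$ for all $j\ge2$, then their sample mean has norm at most $4KN^{-1/2}\log(2/\delta)$ with probability at least $1-\delta$. It applies to $A\delta_x-A\mu_0$, $x\sim\mu_0$, because $\|\delta_x\|_1\le C\langle x\rangle$. Taking $\delta=1/(2N)$ gives $\|\hat\mu_0-\mu_0\|_1\le\Lambda\lambda$. Since $\|\mu_0-\nu_{t_1}\|_1\le C\gamma$, it follows that $\mathcal E_0\le\Lambda\lambda^2$.

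We now work on the intersection of these two events, which has probability at least $1-1/N$. The grid $(t_s)$ has spacing at least $\gamma$, and $a$ is piecewise nonincreasing, so $\sum_s\gamma a(t_{s+1})\le\int_0^\infty a+\Lambda\gamma$. As in (A.5),
$$\sum_{s<s_*}\gamma\,\omega(t_{s+1})=o(\log(1/\lambda)).$$
Suppose $X_0\in\Omega_s$ for some $s\le s_*$. Then (C.3), (C.4) and the discrete Grönwall inequality give $Q_s\le4\mathcal E_s\le\lambda^{2-o(1)}$, uniformly in $s,N,\gamma$. For small $\lambda$ this implies $X_s\in\mathcal G_s$, that is, $X_0\in\Omega_{s+1}$. By induction, $\|\eta_s\|_0\le\Gamma\lambda$ for all $s\le s_*$. This proves the theorem for $s\le s_*$, and shows that $\mathrm{MMD}(\hat\mu_{s_*},\pi)\le C\Gamma\lambda$.

**Step 5: Later iterations.** As in [1, Appendix C], we extend the bound by one-step monotonicity. It suffices to show that the MMD does not increase whenever $D=\mathrm{MMD}(\hat\mu_s,\pi)\le C\Gamma\lambda$. If $D=0$, the particles do not move, so assume $D>0$.

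First, $P=\max_i\varpi_i\le C\Gamma/\lambda$. Only case (S) needs proof. Apply Lemma B.1(b) to $\eta=\hat\mu_s$, for which $\|\eta\|_0=D$ and $0\le\theta_\eta\le C$. Test $\varpi\eta^\circ$ against $\chi(\cdot-x_i)$. If $|x_i|>R+2$, this gives $\varpi_i/N\le CD+C\lambda^3$, and the claim follows from $N\le2\lambda^{-2}$.

Since $\|f\|_{\mathcal H}\le D/\lambda$, particle $i$ moves a distance at most $\varpi_i$. Put $m=m_{\hat\mu_s}-m_\pi$ and
$$J=\langle m,S_{\hat\mu_s}f\rangle_{\mathcal H}=\|S_{\hat\mu_s}f\|_{\mathcal H}^2+\lambda\hat\mu_s(|\nabla f|^2).$$
Then $\|m-\gamma S_{\hat\mu_s}f\|_{\mathcal H}^2\le D^2-\gamma J$. Taylor's formula gives
$$\mathrm{MMD}(\hat\mu_{s+1},\pi)\le D-\frac{\gamma J}{2D}+\frac{CP\gamma^2J}\lambda\le D,$$
because $\gamma PD\le C\gamma\Gamma^2=o(\lambda)$. Hence $\mathrm{MMD}(\hat\mu_s,\pi)\le C\Gamma\lambda\le\lambda^{1-\varepsilon}$ for all $s\ge s_*$. ∎
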